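# Asymptotically Perfect Insertion/Deletion Correcting Codes for Arrays of Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study codes for $q$-ary $n\times\dots\times n$ arrays of dimension $d$ from which $t_i$ hyperplanes orthogonal to the $i$-th axis are deleted, for $i=1,\dots,d$. Stylianou, Welter, Bitar, Wachter-Zeh and Yaakobi proved that such codes also correct insertions, and left their optimal redundancy and their construction open. We answer both questions for every fixed $d\ge3$, $q\ge2$ and $t_1,\dots,t_d$, as $n\to\infty$. The largest code has size
$$(1+o(1))\,q^{\prod_i(n-t_i)}\Big/\prod_i\binom n{t_i},$$
which determines the optimal redundancy up to an additive $o(1)$. The construction is deterministic and corrects the deletions in polynomial time. Its decoder reads the deleted positions from determinants of the received array. As an ingredient, we construct codes for hyperplane erasures that meet the Singleton bound exactly, for all fixed $d\ge2$, $q\ge2$ and $t_1,\dots,t_d$ and all large $n$.

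## I. Introduction

Insertions and deletions model the loss of synchronization in DNA-based storage and racetrack memories. A central question is whether the sphere-packing bound for these errors can be attained. For binary vectors of length $n$ and one deletion, Levenshtein [1] showed that it can, up to a factor $1+o(1)$. For $t\ge2$ deletions he placed the optimal redundancy between about $t\log_2 n$ and $2t\log_2 n$. En Gad [2] recently lowered the upper coefficient to $2t-1$. When the length is fixed and the alphabet grows, asymptotically optimal codes follow from hypergraph matchings [3].

Row and column deletions in $n\times n$ arrays were studied in [4]–[8]. For $T$ such deletions, Welter et al. [6] gave binary codes with redundancy $Tn+O(T^2\log^2n)$. Sun and Ge [7] bounded the optimal redundancy between $Tn+T\log_qn$ and $Tn+2T\log_qn$, up to constants. For one row and one column, Li, Sun and Ge [8] determined it up to $o(1)$. Stylianou et al. [9] introduced hyperplane deletions in $d$ dimensions and proved their equivalence with insertions. They left open the fundamental limit on the redundancy and the construction of codes.

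In this work we settle these two questions for $d\ge3$. For $\boldsymbol t=(t_1,\dots,t_d)$ put
$$T=\sum_i t_i,\qquad k=\prod_i(n-t_i),\qquad N=\prod_i\binom n{t_i}.$$
There are $q^k$ possible received arrays and $N$ deletion patterns. A greedy argument gives a code of size $q^k/N^2$. We show that the truth is $q^k/N$, including the constant factor.

**Theorem 1.** *Fix $q\ge2$, $d\ge3$ and $\boldsymbol t\in\mathbb Z_{\ge0}^d$. As $n\to\infty$, the largest $\boldsymbol t$-deletion-correcting code has size $(1+o(1))q^k/N$. Equivalently, the optimal redundancy is*
$$n^d-\prod_{i=1}^d(n-t_i)+T\log_qn-\sum_{i=1}^d\log_q(t_i!)+o(1).$$
*This is attained by a deterministic construction whose decoder finds the codeword and the deleted positions in time polynomial in $n$.*

The codes are asymptotically perfect: their deletion balls cover all but a vanishing fraction of the possible received arrays. For example, deleting two planes in each direction of a binary cube costs $6n^2-12n+6\log_2n+5+o(1)$ bits. By [9], the same formula holds for insertions and for combinations of insertions and deletions. We do not treat $d=2$, or the variant in which only $T$ is prescribed, and we do not claim an efficient encoder.

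As in [5], [6], the decoder first locates the deletions and then corrects erasures. Here neither step may waste even a constant amount of redundancy, so we cannot use fixed locator or marker arrays. Section III proves the upper bound. Section IV shows how a ratio of two determinants can report a prescribed function of the deleted positions. Section V constructs optimal erasure codes that contain the checks these determinants need. Section VI combines the two.

## II. Notation and Preliminaries

Let $[x]=\{1,\dots,\lfloor x\rfloor\}$ and let $\Sigma_q$ be an alphabet of size $q$. The set of arrays indexed by $(x_1,\dots,x_d)\in[n]^d$ is $\Sigma_q^{n^{\otimes d}}$. An *$x_i$-hyperplane* is obtained by fixing $x_i$. The parameters $q,d,\boldsymbol t$ are fixed throughout, and $n$ is sufficiently large.

A *pattern* is a tuple $\boldsymbol S=(S_1,\dots,S_d)$ with $S_i\subseteq[n]$ and $|S_i|=t_i$. Deleting from $\mathbf X$ the $x_i$-hyperplanes indexed by $S_i$, for all $i$, gives the array $\mathbf X_{\boldsymbol S}$. These arrays form the ball $\mathbb D^d_{\boldsymbol t}(\mathbf X)$. A code $\mathcal C$ is *$\boldsymbol t$-deletion-correcting* if the balls of its codewords are disjoint. Its redundancy is $n^d-\log_q|\mathcal C|$.

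**Theorem 2** ([9, Theorem 4 and Lemma 3]). *Let $\boldsymbol t=\boldsymbol t^{\rm ins}+\boldsymbol t^{\rm del}$. A code is $\boldsymbol t$-deletion-correcting if and only if it corrects every combination of a $\boldsymbol t^{\rm del}$-deletion and a $\boldsymbol t^{\rm ins}$-insertion.*

Let $F$ be a finite field and $H=(H_1|\cdots|H_n)$ with $H_c\in F^{ta\times a}$. For a $t$-set $S\subseteq[n]$, let $H_S$ be the square matrix formed by the blocks indexed by $S$. We call $H$ a *$(t,a)$-MDS matrix* if every $H_S$ is invertible. The checks $\sum_cH_c\xi_c=0$ then correct $t$ erasures among $\xi_1,\dots,\xi_n\in F^a$.

In each field with at least $n$ elements we fix distinct elements $\alpha_1,\dots,\alpha_n$. The *Reed–Solomon (RS) checks* have $a=1$ and $H_c=(\alpha_c^h)_{0\le h<t}$. We identify $\mathbb F_{q^b}$ with $\mathbb F_q^b$ through a fixed basis, so RS checks apply to $n$ vectors of any common length $b\ge\log_qn$.

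The following standard argument completes a partial system of checks.

**Lemma 1.** *Let $|F|>n^t$ and let $\Gamma_1,\dots,\Gamma_n:F^a\to U$ be linear maps. Suppose that $\sum_{c\in S}\operatorname{im}\Gamma_c$ has codimension $\nu$ in $U$ for every $t$-set $S$. Then there are linear maps $\Delta_c:F^a\to F^{ta+\nu-\dim U}$ such that*
$$(\xi_c)_{c\in S}\mapsto\sum_{c\in S}(\Gamma_c\xi_c,\Delta_c\xi_c)$$
*is injective for every $t$-set $S$.*

*Proof.* Let $V_S\subseteq F^{an}$ consist of the vectors supported on the blocks in $S$ that satisfy $\sum_c\Gamma_c\xi_c=0$. Every $V_S$ has dimension $ta+\nu-\dim U$. If this is positive, pick a nonzero vector in each $V_S$. A functional that is nonzero on all these vectors can be chosen one coefficient at a time, since each vector excludes one value at its last nonzero coordinate. Adding this functional as a check lowers every $\dim V_S$ by one. Repeat until the dimension is zero. ∎

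## III. The Sphere-Packing Bound

In this section we prove the upper bound of Theorem 1. The argument extends the one in [8] for one row and one column.

**Theorem 3.** *For $d\ge2$, every $\boldsymbol t$-deletion-correcting code has size at most $(1+o(1))q^k/N$.*

*Proof.* A subarray is a restriction to a product of index sets. Call a received array *bad* if two distinct parallel hyperplanes contain equal subarrays of side $n-2T$. By a union bound, the number of bad arrays is at most $n^{O(1)}q^{k-(n-2T)^{d-1}}=o(q^k/N)$.

Suppose that $\mathbf X_{\boldsymbol S}=\mathbf X_{\boldsymbol S'}$ and $S_i\ne S_i'$. Then $\mathbf X$ has two $x_i$-hyperplanes $z\ne z'$ such that deleting $(S_j)_{j\ne i}$ from the first and $(S'_j)_{j\ne i}$ from the second gives the same array $\mathbf A$. Replace $S_i$ in $\boldsymbol S$ by a set avoiding $z$ and $z'$. In the resulting received array, hyperplane $z$ has become $\mathbf A$. Hyperplane $z'$ retains its entries whose coordinates avoid all $S_j\cup S_j'$, $j\ne i$, and these form a subarray of $\mathbf A$. This received array is therefore bad.

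Hence every ball either has $N$ elements or contains a bad array. The balls of the codewords are disjoint, and the bound follows. ∎

## IV. Reading Positions from Determinants

In this section we construct pairs of MDS matrices whose minors have prescribed ratios. We first describe the admissible ratios.

Let $t\ge1$. Give the elements of $[n]$ distinct *labels* in $\{0,1\}^\lambda$, in increasing lexicographic order. Let $g$ be a function on $[n]$ with at most $\gamma$ values. For $S=\{s_1<\dots<s_t\}$ define ordered partitions $\mathcal A_0,\dots,\mathcal A_\lambda$ of $[n]$, starting with $\mathcal A_0=([n])$. To obtain $\mathcal A_b$, consider each cell $A$ of $\mathcal A_{b-1}$. If the elements of $S\cap A$ disagree in bit $b$, split $A$ according to that bit, with the 0-part first. Otherwise keep $A$. These partitions record the shape of the compressed trie of $S$ [13].

By induction on $b$:

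- The cell of $\mathcal A_b$ containing an element depends only on the first $b$ bits of its label.
- Every cell meets $S$, and the order of the cells agrees with the order of $S$.
- Two elements of $S$ share a cell exactly when their first $b$ bits agree.

In particular, $s_j$ is the only element of $S$ in the $j$-th cell of $\mathcal A_\lambda$. The *type* of $S$ is
$$\tau(S)=(\mathcal A_0,\dots,\mathcal A_\lambda,\ g(s_1),\dots,g(s_t)).$$
There are $t-1$ splits in total, so there are $O(\gamma^t\lambda^t)$ types.

**Theorem 4.** *There is an integer $a\ge2$ with $a=O(\gamma^t\lambda^{t+1})$ such that the following holds. Let $|F|>n^t$, and let $f(S)\in F^*$ depend only on $\tau(S)$. Then there are $(t,a)$-MDS matrices $H,H'$ over $F$ with*
$$\det H'_S=f(S)\det H_S\quad\text{for every $t$-set }S.$$

The main step is the next lemma, which is used again in Section V. It converts a branching program into a linear system, in the spirit of [11], [12].

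**Lemma 2.** *Over any field with at least $n$ elements there are a space $U$ of dimension $O(\gamma^t\lambda^{t+1})$, subspaces $B_1,\dots,B_n$, and vectors $u_\tau$ indexed by the types, with the following property. For every $t$-set $S$, the space $B_S=\sum_{c\in S}B_c$ has codimension one, and $u_\tau\notin B_S$ if and only if $\tau=\tau(S)$.*

*Proof.* We build an acyclic directed graph. Its inner nodes are the sequences $(\mathcal A_0,\dots,\mathcal A_b)$, $0\le b\le\lambda$, that occur for some $S$. Its sinks are the types. Every $S$ visits a sequence of nodes from the root $(\mathcal A_0)$ to $\tau(S)$.

Attach to each inner node a partition $(Q_1,\dots,Q_r)$ of $[n]$. This is $\mathcal A_b$ refined by bit $b+1$ if $b<\lambda$, and by $g$ if $b=\lambda$. If $S$ visits the node, its *count vector* $(|S\cap Q_j|)_j$ determines the next node. Draw one edge for each count vector that arises in this way. There are $O(\gamma^t\lambda^{t+1})$ edges.

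To an edge $e$ with count vector $(k_j)_j$ assign a polynomial $P_e(y_1,\dots,y_r)$ of degree at most $k_j$ in $y_j$. It has at most $2^t$ coefficients. Call the coefficient of $\prod_jy_j^{k_j}$ the *flow* on $e$. Let $V$ be the space of assignments for which flow is conserved at every inner node except the root. Let $V_c\subseteq V$ be defined by requiring, on every edge, that $P_e$ vanish under the substitution $y_j=\alpha_c$, where $Q_j$ is the part containing $c$.

Consider $\bigcap_{c\in S}V_c$. If the count vector of $S$ differs from that of $e$, then $|S\cap Q_j|>k_j$ for some $j$, because both vectors sum to $t$. This forces $P_e=0$. If the vectors agree, the condition says exactly that $P_e$ equals its flow times
$$\prod_j\prod_{c\in S\cap Q_j}(y_j-\alpha_c).$$
Thus at most one edge leaving each node can carry flow. By conservation, the flow is an arbitrary constant on the path of $S$ and is zero elsewhere. The intersection therefore has dimension one.

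Now take $U=V^*$, let $B_c$ be the annihilator of $V_c$, and let $u_\tau$ be the total flow into the sink $\tau$. ∎

*Proof of Theorem 4.* Let $a\ge2$ be an upper bound on the dimension in Lemma 2. Apply Lemma 1, with $\nu=1$, to surjections $\Gamma_c:F^a\to B_c$. This gives maps $J_c=(\Gamma_c,\Delta_c)$ into a space $U\oplus U'$ of dimension $ta+1$. Each $J_S$ is injective, so by dimension its image is $B_S\oplus U'$.

Put $u=\sum_\tau u_\tau$ and $u'=\sum_\tau f(\tau)u_\tau$. Then $u\notin B_S$ and $u'-f(S)u\in B_S$. Hence
$$\det(J_S\,|\,u')=f(S)\det(J_S\,|\,u)\ne0.$$
Let $H$ and $H'$ represent $J$ modulo $u$ and modulo $u'$. Up to nonzero factors independent of $S$, their minors are $\det(J_S|u)$ and $\det(J_S|u')$. Rescaling one row of $H'$ finishes the proof. ∎

The next claim makes these minors visible to a decoder that does not know $S$. For $Z\in F^{na\times(n-t)a}$, let $Z[S]$ be the square matrix obtained by deleting the blocks of $a$ rows indexed by $S$. Put $S^0=\{n-t+1,\dots,n\}$.

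**Claim 1.** *If $H$ is a $(t,a)$-MDS matrix and $HZ=0$, then*
$$\det Z[S]=\pm\frac{\det H_S}{\det H_{S^0}}\det Z[S^0],$$
*where the sign does not depend on $H$ or $Z$.*

*Proof.* After multiplying by $H_{S^0}^{-1}$ we have $H=(A\,|\,I)$, and so $Z=\binom{I}{-A}Z[S^0]$. Apply Jacobi's complementary minor identity to the mutually inverse matrices $\left(\begin{smallmatrix}I&0\\A&I\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}I&0\\-A&I\end{smallmatrix}\right)$, which have determinant one. ∎

## V. Hyperplane Erasure Codes Meeting the Singleton Bound

A code that corrects every *known* pattern has at most $q^k$ codewords. Products of RS codes attain this bound for prime powers $q\ge n$. For fixed $q$ and $d=2$, rank-metric codes [10] have dimension $k-t_1t_2$. In this section we attain the bound over a fixed field while imposing prescribed checks.

Let $q$ be a prime power. Put $i^*=2$ if $i=1$, and $i^*=1$ otherwise. A *band* in direction $i$ consists of an extension field $F$ of $\mathbb F_q$, a $(t_i,a)$-MDS matrix $H$ over $F$, and a set of $b=a[F:\mathbb F_q]$ values of the coordinate $x_{i^*}$. We call $b$ its *width*. Fixing the $d-2$ coordinates other than $x_i$ and $x_{i^*}$ cuts from the band an $n\times b$ subarray, called a *sheet*. We read a sheet as $(\xi_1,\dots,\xi_n)\in(F^a)^n$.

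**Theorem 5.** *Let $q$ be a prime power and $d\ge2$. There is $\delta=\delta(T)>0$ such that the following holds for all large $n$. In each direction $i$ with $t_i\ge1$, let a possibly empty family of disjoint bands inside $[n/2]$ be given, each with $a\ge2$, $|F|>n^T$ and width at most $n^\delta$. Then there is a linear code $\mathcal L\subseteq\mathbb F_q^{n^{\otimes d}}$ such that:*

*(a) $\dim\mathcal L=k$, and $\mathbf X\mapsto\mathbf X_{\boldsymbol S}$ is injective on $\mathcal L$ for every pattern $\boldsymbol S$.*

*(b) In every codeword, each sheet of a given band whose fixed coordinates lie in $[n/2]$ satisfies $\sum_zH_zG_z\xi_z=0$. Here $G_1,\dots,G_n\in\mathrm{SL}_a(F)$ are the same for all bands with the same $(i,F,a)$.*

Most of the work is for $d=2$. There we call the $x_1$-hyperplanes rows and the $x_2$-hyperplanes columns. If $t_1t_2=0$, at most one direction has erasures, and it suffices to use its bands and RS checks on the remaining lines. So assume $t_1,t_2\ge1$.

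We protect strips of columns against row erasures. An erased column spoils the checks of its strip. We use Lemma 2 to provide replacement checks for exactly the surviving columns of the spoiled strips. Two claims then ensure that no check is wasted.

Put $m=\lfloor n^\delta\rfloor$. Below, the exponent in $m^{O(1)}$ depends only on $T$. We choose $\delta$ so small that all these quantities are $o(n)$.

*Strips.* Partition the columns into *strips*: the given bands of direction 1, RS bands of widths $m$ and $m-1$, and one *reserve* of width $2m+t_2$. This is possible because more than $m^2$ columns remain for the RS bands. All strips except the reserve are called *regular*. After renumbering the columns, we may assume that strips are intervals.

Label a column by the index of its strip followed by its offset in the strip, both in binary of fixed length. Let $g$ give the width of the strip and the offset. Then $\lambda=O(\log n)$ and $\gamma=O(m^2)$. We use the resulting types of $t_2$-sets of columns.

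For such a set $S$, a strip is *hit* if it meets $S$. A column is *active* if it is outside $S$ and belongs to a hit strip or to the reserve. Consider the partition of Section IV reached after the bits of the strip index. Each of its cells is a union of strips, exactly one of which is hit. The *class* of a column in a regular strip is its cell together with its offset. Each column of the reserve forms a class of its own.

The columns of the hit strips and of the reserve have distinct classes. The type $\tau=\tau(S)$ determines the classes, the widths of the hit regular strips, and the set $\mathcal R_\tau$ of classes of active columns. No column of $S$ has its class in $\mathcal R_\tau$.

*Gates.* For each type $\tau$, create one *gate* of degree $b$ for each hit regular strip of width $b$, and two more gates of degree $m$. These degrees sum to $|\mathcal R_\tau|$, and each is at most $|\mathcal R_\tau|/2$.

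For a gate $j$ of type $\tau$ and degree $b$, apply Lemma 2 over $\mathbb F_{q^b}$ and put
$$U^j=U/\operatorname{span}\{u_{\tau'}:\tau'\ne\tau\}.$$
Let $u^j$ be the image of $u_\tau$. Let $B_c^j=U^j$ if the class of $c$ under $\tau$ is in $\mathcal R_\tau$, and let $B_c^j$ be the image of $B_c$ otherwise. By Lemma 2,
$$U^j\Big/\sum_{c\in S}B_c^j\ \text{ has basis }u^j\text{ if }\tau(S)=\tau,\text{ and is zero otherwise.}\tag{1}$$
Write $\mathbf U=\bigoplus_jU^j$, $\mathbf B_c=\bigoplus_jB_c^j$ and $\mathbf B_S=\sum_{c\in S}\mathbf B_c$, where $j$ runs over the gates of all types. The $\mathbb F_q$-dimension of $\mathbf U$ is $m^{O(1)}$.

A *frame* $\omega$ is a choice of vectors $\omega(c)\in\mathbf B_c$, $c\in[n]$, such that for every $S$ the vectors of the active columns are $\mathbb F_q$-independent modulo $\mathbf B_S$.

**Claim 2.** *There is a set $\Omega$ of $m^{O(1)}$ frames such that, for every $c$, the differences $\omega(c)-\omega'(c)$ with $\omega,\omega'\in\Omega$ span $\mathbf B_c$ over $\mathbb F_q$.*

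*Proof.* An *assignment* for $\tau$ is a bijection from $\mathcal R_\tau$ to the vectors $\beta u^j$, where $j$ is a gate of type $\tau$ and $\beta$ runs over the fixed basis of its field. Choose an assignment for each type. Let $\omega(c)$ be the sum over $\tau$ of the vectors assigned to the class of $c$, with zero for a class outside $\mathcal R_\tau$. By (1), $\omega$ is a frame.

Fix a gate $j$ of type $\tau$. Call $c$ *free* if its class under $\tau$ is not assigned to $j$. Adding an arbitrary element of $B_c^j$ to $\omega(c)$, for each free $c$, gives another frame. Indeed, modulo $\mathbf B_S$ nothing changes if $\tau(S)\ne\tau$. If $\tau(S)=\tau$, the active vectors undergo a unitriangular change of basis.

For each $h\le\dim_{\mathbb F_q}U^j$, add the $h$-th vector of an $\mathbb F_q$-spanning list of $B_c^j$, for all free $c$ at once. The differences between these frames and $\omega$ span $B_c^j$ for every free $c$. The degree of $j$ is at most $|\mathcal R_\tau|/2$, so there are two assignments such that every column is free in at least one. Use both, and repeat for every gate. ∎

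*The checks.* For each pair $(F,a)$ occurring in a regular strip, fix a list of $m^2$ invertible matrices spanning $F^{a\times a}$ over $\mathbb F_q$, with repetitions allowed. For $a\ge2$ take them in $\mathrm{SL}_a(F)$. This is possible because, for matrix units $E_{ij}$ with $i\ne j$ and $\beta\in F$, the matrices $I+\beta E_{ij}$ and $(I+\beta E_{ij})(I+E_{ji})$ span $F^{a\times a}$.

Each row $z$ chooses an *option*: a frame $\omega_z\in\Omega$ and an index in $[m^2]$. The index selects a matrix $G_z$ from each list. Let $\Phi(\mathbf X)$ consist of the syndromes $\sum_zH_zG_z\xi_z$ of all regular strips, together with
$$\sum_{z,c}\mathbf X_{z,c}\,\alpha_z^h\,\omega_z(c)\in\mathbf U,\qquad0\le h<t_1.\tag{2}$$
Here $\alpha_z$ acts on each gate through the field of that gate. The map $\Phi$ sends column $c$ into the space $\mathbf E_c$, defined as the direct sum of $\mathbf B_c^{t_1}$ and, if the strip of $c$ is regular, the syndrome space of that strip.

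**Claim 3.** *The options can be chosen so that, for every $c$, the map $\Phi$ sends the entries $\mathbf X_{z,c}$ with $z>n/2$ onto $\mathbf E_c$.*

*Proof.* Fix $c$ and any $t_1$ rows. We first show that the images of these $t_1$ entries, taken over all options, span $\mathbf E_c$. By Claim 2, varying the frame of row $z$ yields all vectors $(\alpha_z^hv)_h$ with $v\in\mathbf B_c$. Over the $t_1$ rows these span $\mathbf B_c^{t_1}$, since Vandermonde matrices are invertible. If the strip is regular, varying $G_z$ yields $H_zF^a$ modulo this space. By the MDS property, these subspaces span the syndrome space.

Process the rows $z>n/2$ in groups of $t_1$. Let $D=\max_c\dim_{\mathbb F_q}\mathbf E_c=m^{O(1)}$. Let $\Psi$ be the sum over $c$ of the codimension in $\mathbf E_c$ of the span obtained so far. At least $\Psi/D$ columns have positive codimension. Each is improved by one of the $t_1m^2|\Omega|$ pairs of a row in the next group and an option. Some pair therefore decreases $\Psi$ by at least $\Psi/(Dt_1m^2|\Omega|)$. Use that pair, and give the other rows of the group arbitrary options. Initially $\Psi\le nD$, so $m^{O(1)}$ groups bring $\Psi$ to zero. ∎

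*Proof of Theorem 5 for $d=2$.* Write the target of $\Phi$ as $\bigoplus_bW_b$. Here $W_b$ collects the $t_1$ copies of each gate of degree $b$ and the syndrome spaces of the regular strips of width $b$. Identify each such syndrome space $\mathbb F_q$-linearly with $\mathbb F_{q^b}^{t_1}$. Then $\mathbf E_c=\bigoplus_b\mathbf E_{c,b}$, where $\mathbf E_{c,b}$ is an $\mathbb F_{q^b}$-subspace of $W_b$.

We compute the codimension $\nu_b$ of $\sum_{c\in S}\mathbf E_{c,b}$ in $W_b$ using (1). A regular strip of width $b$ contributes $t_1$: through its syndrome space if it is not hit, and through its gate if it is hit. The two further gates contribute $2t_1$ when $b=m$. Hence $\nu_b$ does not depend on $S$, and
$$\sum_bb\,\nu_b=t_1(n-t_2).$$

Let $P$ be the set of rows outside the bands of direction 2. By Claim 3, $\Phi$ maps the part $\mathbb F_q^P$ of column $c$ onto $\mathbf E_c$. Two surjections from spaces of equal dimension onto the same space differ by an isomorphism. So for each $c$ we can choose coordinates
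$$\mathbb F_q^P\cong\mathbb F_q^e\oplus\bigoplus_b\mathbb F_{q^b}^D,\qquad e=|P|-D\sum_bb\ge n/4,$$
in which $\Phi$ is zero on the first summand and is an $\mathbb F_{q^b}$-linear surjection $\Gamma_{c,b}$ onto $\mathbf E_{c,b}$ on summand $b$.

Define $\mathcal L$ by four families of checks:

1. $\Phi(\mathbf X)=0$;
2. for each $b$, the checks $\Delta$ given by Lemma 1 for the maps $\Gamma_{c,b}$, noting that $q^b>n^T$;
3. $t_2$ RS checks on the $\mathbb F_q^e$-parts of the columns;
4. the checks of the bands of direction 2, with $G_z=I$.

Property (b) holds by construction. The number of checks over $\mathbb F_q$ is
$$\sum_bb(t_2D+\nu_b)+t_2e+t_2(n-|P|)=t_2n+t_1(n-t_2)=n^2-k.$$

It remains to prove injectivity, which also gives $\dim\mathcal L\le k$. Let $\mathbf X\in\mathcal L$ vanish outside the rows $S_1$ and the columns $S_2$. It vanishes on every regular strip that is not hit, by the MDS property. Reducing (2) modulo $\mathbf B_{S_2}$ then gives
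$$\sum_{z\in S_1}\alpha_z^h\sum_{c\text{ active}}\mathbf X_{z,c}\,\omega_z(c)\equiv0,\qquad0\le h<t_1.$$
By Vandermonde, each inner sum is zero modulo $\mathbf B_{S_2}$. Since $\omega_z$ is a frame, all active columns vanish. Thus $\mathbf X$ is supported on the columns $S_2$. Family 4 makes the rows outside $P$ zero, and families 1–3 make the rest zero. ∎

*Proof of Theorem 5 for $d\ge3$.* Suppose that $\mathcal L_{i-1}$ has been constructed on the first $i-1\ge2$ coordinates. By (a), the box $J=\prod_{j<i}[n-t_j]$ is an information set.

Require every $x_i$-hyperplane to lie in $\mathcal L_{i-1}$, which leaves the entries in $J\times[n]$ free. The sheets of direction $i$ named in (b) occupy disjoint sets of lines of $J\times[n]$. Impose their checks with $G_z=I$. At least $n/4$ lines remain, and on them we impose $t_i$ RS checks.

The resulting code $\mathcal L_i$ has dimension $|J|(n-t_i)$ and satisfies (b). To decode it, first restore each surviving hyperplane using $\mathcal L_{i-1}$, and then restore the information sets of the $t_i$ erased hyperplanes. ∎

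Writing an alphabet as a product of alphabets of prime power size gives the following.

**Corollary 1.** *For fixed $q\ge2$, $d\ge2$ and $\boldsymbol t$, and all large $n$, there is a code of size exactly $q^k$ that corrects every known pattern.*

## VI. Asymptotically Perfect Deletion Correcting Codes

In this section we prove Theorem 1. We may assume $T\ge1$, and until the last step $q$ is a prime power.

A codeword contains a bounded number of *stations*, each reporting one residue that depends on one set $S_i$. Deletions near the beginning of an axis can damage stations. Such patterns are rare, so their reports have room for extra information. We use this room to obtain error protection at a cost of $o(1)$.

*Stations.* Fix an integer $L$ with
$$d(4T+1)/L<1/3\qquad\text{and}\qquad(2T+2)/L<\min\{\delta,1/3\}.$$
For each $i$ with $t_i\ge1$, put $N_i=\binom n{t_i}$. Create one station of direction $i$ for each of the $t_iL+4T+1$ smallest primes exceeding $N_i^{1/(t_iL)}$. Call $t_iL$ of them *main*, $2T$ of them *check*, and $2T+1$ of them *flag* stations. Number all stations $1,\dots,R$, and let $p_r=\Theta(n^{1/L})$ be the prime of station $r$. By the prime number theorem,
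$$\prod_{r\text{ main}}p_r=(1+o(1))N.\tag{3}$$
Let $F_r=\mathbb F_{q^{p_r-1}}$, so that $|F_r|>n^T$. Since $p_r$ divides $|F_r^*|$, we can fix a surjective homomorphism $\chi_r:F_r^*\to\mathbb Z_{p_r}$.

Put $\ell=\lceil n^{2/3}\rceil$, $y_r=3\ell(r-1)$ and $w=3\ell R$. Station $r$ owns the interval $I_r=y_r+[3\ell]\subseteq[w]$.

*Anchors.* Earlier deletions shift a station. We locate it by a minimal word, as in winnowing [14]. Let $\eta=\lceil\log_2n\rceil$. For $\boldsymbol o\in[\eta]^d$, consider the word formed by the entries at
$$y_r\mathbf 1+\boldsymbol o+j\eta\,\boldsymbol e_1,\qquad0\le j<\eta,$$
where $\mathbf 1$ is the all-one vector and $\boldsymbol e_1$ the first unit vector. If one word is lexicographically smaller than all the others, its index $\boldsymbol o$ is the *anchor* of station $r$.

Different words occupy disjoint entries. For uniformly random entries they are all distinct with probability at least $1-\eta^{2d}q^{-\eta}$. By symmetry, each $\boldsymbol o$ is then the anchor with probability $(1-o(1))\eta^{-d}$.

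*Keys and reports.* A *key* specifies, for each station, a point $\boldsymbol o_r\in\{T+1,\dots,\eta-T\}^d$ and a value $\mu_r\in\mathbb Z_{p_r}$. This value is zero for a main station, arbitrary for a check station, and nonzero for a flag station. The number of keys is
$$K=(1-o(1))\,\eta^{dR}\prod_{r\text{ not main}}p_r.\tag{4}$$
By the choice of $L$, we have $Kw=o(n)$. We identify the keys with the integers $0\le\kappa<K$.

Call $S=\{s_1<\dots<s_{t_i}\}$ *early* if $s_1\le w$, and *late* otherwise. Define
$$\rho(\kappa,S)=\begin{cases}\sum_j\binom{s_j-1}{j}&S\text{ late},\\[2pt] \kappa+K(s_1-1)+Kw\sum_{j\ge2}(s_j-1)n^{j-2}&S\text{ early}.\end{cases}$$
The first value is the colexicographic rank of $S$, and so determines $S$. The second determines both $\kappa$ and $S$. Both lie in $[0,N_i)$, since $Kwn^{t_i-1}\le N_i$.

The *report* $\varphi_r(\kappa,S)\in\mathbb Z_{p_r}$ of a station of direction $i$ is given by the following table.

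| | $S$ late | $S$ early |
|---|---|---|
| main or check | $\rho(\kappa,S)+\mu_r$ | $\rho(\kappa,S)$ |
| flag | $\mu_r$ | $0$ |

Label $s\in[n]$ by the binary expansion of $s-1$. Let $g(s)$ record $s\bmod p_r$ and whether $s\le w$. Since $p_r>T$, the report for a fixed key depends only on the type of $S$. By Theorem 4 there are $(t_i,a_r)$-MDS matrices $H,H'$ over $F_r$, depending on $r$ and $\kappa$, with
$$\chi_r(\det H'_S/\det H_S)=\varphi_r(\kappa,S)\quad\text{for all }S.\tag{5}$$
The integer $a_r=O(p_r^T\log^{T+1}n)$ does not depend on $\kappa$. The corresponding bands have width $b_r=a_r(p_r-1)$. By the choice of $L$, we have $b_r\le n^\delta$ and $4a_rb_r\le n^{1/3}$.

*The code.* Fix a key $\kappa$. The *tube* of a station $r$ of direction $i$ consists of the positions with
$$x_j\in y_r+o_{r,j}+\ell+[\ell]\quad\text{for all }j\ne i.$$
In its range of $x_{i^*}$, place $\lfloor\ell/(2b_r)\rfloor$ bands with matrix $H$ and equally many with matrix $H'$. Each band has $\ell^{d-2}$ sheets in the tube. Because $d\ge3$, there are at least $\ell^2/(4b_r)\ge na_r$ sheets of each kind. Use $(n-t_i)a_r$ sheets of each kind as the columns of two matrices
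$$Z_r,\ Z_r'\in F_r^{\,na_r\times(n-t_i)a_r}.$$
The layout within the tube is the same for all keys.

Let $\mathcal L_\kappa$ be the code of Theorem 5 for the bands of all stations. Let $\mathcal C_\kappa$ consist of the arrays in $\mathcal L_\kappa$ such that, for every $r$, the anchor is $\boldsymbol o_r$, the matrices $Z_r[S^0]$ and $Z_r'[S^0]$ are invertible, and
$$\chi_r\big(\det Z'_r[S^0]/\det Z_r[S^0]\big)=\varphi_r(\kappa,S^0).\tag{6}$$
Our code is $\mathcal C=\bigcup_\kappa\mathcal C_\kappa$.

**Claim 4.** $\sum_\kappa|\mathcal C_\kappa|=(1+o(1))q^k/N$.

*Proof.* By Theorem 5(a), a uniform element of $\mathcal L_\kappa$ has independent uniform entries on $\prod_j[n-t_j]$. This box contains all anchor words and all matrices $Z_r[S^0]$ and $Z_r'[S^0]$.

These objects occupy disjoint positions. Within a station this follows from $\eta^2\le\ell$. Every position used by station $r$ has at least $d-1$ coordinates in $I_r$, and $2(d-1)>d$, so different stations share no position.

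A uniform square matrix over $F_r$ is invertible with probability $1-o(1)$, and its determinant is then uniform in $F_r^*$. Hence, uniformly in $\kappa$,
$$|\mathcal C_\kappa|=(1-o(1))\,q^k\,\eta^{-dR}\prod_rp_r^{-1}.$$
The claim follows from (3) and (4). ∎

The decoder *reads* station $r$ from a received array $\mathbf Y$ as follows. It compares the anchor words of $\mathbf Y$ with indices in $[\eta-T]^d$, and takes the index $\boldsymbol o'$ of a smallest one. It places the tube according to $\boldsymbol o'$ and assembles the two matrices, which are now square. It outputs $\chi_r$ of the ratio of their determinants, as in (6), or $0$ if one of them is singular. This procedure uses neither the key nor the pattern.

**Claim 5.** *Let $\mathbf X\in\mathcal C_\kappa$ and $\mathbf Y=\mathbf X_{\boldsymbol S}$. If station $r$ has direction $i$ and no $S_j$ meets $I_r$, then its reading is $\varphi_r(\kappa,S_i)$.*

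*Proof.* Let $\sigma_j\le T$ count the elements of $S_j$ below $I_r$. The word of $\mathbf Y$ with index $\boldsymbol o\in[\eta-T]^d$ is the word of $\mathbf X$ with index $\boldsymbol o+\boldsymbol\sigma\in[\eta]^d$. Since $\boldsymbol o_r-\boldsymbol\sigma\in[\eta-T]^d$, the decoder finds $\boldsymbol o'=\boldsymbol o_r-\boldsymbol\sigma$. It therefore assembles exactly $Z_r[S_i]$ and $Z_r'[S_i]$.

By Theorem 5(b), $Z_r$ is annihilated by the matrix with blocks $H_zG_z$. As $\det G_z=1$, this matrix has the same block minors as $H$. The same holds for $Z_r'$ and $H'$. Apply Claim 1 to both matrices. The signs cancel, and by (5) and (6) the reading is
$$\varphi_r(\kappa,S_i)-\varphi_r(\kappa,S^0)+\varphi_r(\kappa,S^0)=\varphi_r(\kappa,S_i).\qquad∎$$

*Proof of Theorem 1.* Let $\mathbf Y=\mathbf X_{\boldsymbol S}$ with $\mathbf X\in\mathcal C_\kappa$, and read all stations. The intervals $I_r$ are disjoint, so by Claim 5 at most $T$ readings are wrong. In each direction with $t_i\ge1$, the set $S_i$ is therefore early exactly when a majority of the $2T+1$ flags read zero. We distinguish two cases.

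*No set is early.* No deletion occurs in $[w]$. All readings are correct, and the anchors appear unshifted. By the Chinese remainder theorem, the main stations give each $\rho(\kappa,S_i)$, and hence each $S_i$. The check and flag stations then give the values $\mu_r$. Thus $\kappa$ is known.

*Some set $S_i$ is early.* Distinct integers in $[0,N_i)$ agree modulo at most $t_iL-1$ of the main and check primes of direction $i$. Their residues therefore form a code of distance at least $2T+1$, a Chinese remainder code [15]. So the readings determine $\rho(\kappa,S_i)$, and with it $\kappa$ and $S_i$. This applies to every early direction. In each late direction, subtract the now known values $\mu_r$ and decode in the same way.

In both cases the decoder obtains $\kappa$ and $\boldsymbol S$, and it recovers $\mathbf X$ by erasure decoding in $\mathcal L_\kappa$. In particular the sets $\mathcal C_\kappa$ are disjoint, so $|\mathcal C|=(1+o(1))q^k/N$ by Claim 4.

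For general $q$, write $\Sigma_q=\Sigma_{q_1}\times\Sigma_{q_2}$ with $q_1\ge2$ a prime power. Use $\mathcal C$ on the first component and, if $q_2>1$, the code of Corollary 1 on the second. The first component reveals the pattern, so the product is $\boldsymbol t$-deletion-correcting. Its size is $(1+o(1))q^k/N$, which matches Theorem 3.

It remains to check the running time. All spaces have polynomial dimension over $\mathbb F_q$, and there are polynomially many keys and patterns. Lemmas 1 and 2 and Claims 2 and 3 use only linear algebra and greedy choices among polynomially many candidates. In fixed characteristic, fields can be constructed [16] and polynomials factored [17] in deterministic polynomial time. We evaluate $\chi_r$ by raising to the power $|F_r^*|/p_r$ and consulting a table of the $p_r$-th roots of unity. An element outside its kernel, needed to choose $f$ for (5), is found by taking repeated $p_r$-th roots of a primitive $p_r$-th root of unity until none exists. Hence the checks of the code can be computed, and the decoder run, in deterministic polynomial time. ∎

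Combining Theorems 1 and 2 gives the corresponding result for insertions.

**Corollary 2.** *Fix $q\ge2$, $d\ge3$ and $\boldsymbol t=\boldsymbol t^{\rm ins}+\boldsymbol t^{\rm del}$. As $n\to\infty$, the largest code correcting every combination of a $\boldsymbol t^{\rm del}$-deletion and a $\boldsymbol t^{\rm ins}$-insertion has size $(1+o(1))q^k/N$.*
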